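\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newcounter{thm}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\id}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Logarithmically Many Photons Defeat a More Weakly Coupled Jammer without a Shared Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender who uses classical light and shares no randomness with the receiver cannot reliably deliver even one bit unless more of her energy than of the jammer's reaches the receiver. We show that quantum light turns this linear law into a logarithmic one. We consider a pure-loss link with an unrestricted number of modes, sender transmissivity $\eta$ and jammer transmissivity $\kappa<\eta$. The jammer knows the code and may inject any quantum state with $J$ photons on average, but does not observe the transmission. An entangled state of $(1+o(1))\ln J/D(\eta\|\kappa)$ photons then carries a message of any length with vanishing error, where $D$ is the binary relative entropy. The constant $1/D(\eta\|\kappa)$ is optimal among all codes whose codewords are mixtures of states on $J^{o(1)}$ modes each, with arbitrary mode shapes. Two-mode squeezed states and homodyne detection achieve $O(\ln J)$ photons, also under Gaussian noise. Against jammers restricted to classical light, and for any $\eta$ and $\kappa$, they deliver a bit with a number of photons that does not depend on $J$.
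\end{abstract}

\begin{IEEEkeywords}
Arbitrarily varying channel, bosonic channel, entanglement, jamming, Capelli identity
\end{IEEEkeywords}

\section{Introduction}
Arbitrarily varying channels (AVCs) \cite{bbt} describe communication in the presence of a jammer who knows the code. If the jammer can imitate the sender, the receiver sees two codewords and cannot tell which one is genuine. Such a channel is called symmetrizable, and its deterministic capacity is zero \cite{ericson,cn88}. A short shared key removes the ambiguity \cite{elimination}, and so does a correlated source outside the jammer's reach \cite{ahlswedecai}.

For the Gaussian AVC, imitation is a matter of energy alone. Keyless communication is possible exactly when the received signal is stronger than the received jamming \cite{cn91}, and bandwidth does not change this. The optical counterpart is a beam splitter with one port for each party. Its randomness-assisted capacity was studied in \cite{ns25} for jammers that use classical light, and determined in \cite{sn26} for general quantum jammers.

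N\"otzel and Seitz \cite{source} asked how two parties can begin to communicate when even the key has to pass through the jammed channel. They showed that two-mode squeezed vacuum (TMSV) states make this possible on a $50:50$ beam splitter, against a jammer who has the sender's energy and a choice of three states per mode. In \cite{companion} they treat displaced thermal jamming under an energy limit in every single mode, and find that classical correlations are then enough.

In both works the jammer is denied some of the sender's abilities. This leaves open how much quantum light is worth against an opponent who can prepare any state and spend his energy wherever he likes. \emph{How many photons does the first message cost, if nothing is shared in advance and the jammer has $J$ photons?}

Let $\eta$ and $\kappa$ be the transmissivities from the sender and from the jammer to the receiver. The usual imitation argument shows that at least $\kappa J/\eta$ photons are needed if the sender's light is classical, or if $\kappa\ge\eta$. We show that for $\kappa<\eta$, given enough modes,
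\begin{align}\label{eq:law}
(1+o(1))\,\frac{\ln J}{D(\eta\|\kappa)}
\end{align}
photons suffice. The advantage of quantum over classical light is thus exponential. We prove a matching converse for all codes that occupy $J^{o(1)}$ modes at a time; for wider codes optimality remains open. Throughout, the jammer does not listen to the transmission.

The idea is to let loss identify the sender. The jammer can afford a huge number of false codewords, but each of them is attenuated more than the true one. A classical signal can be amplified beforehand to hide this, while a linear quantum amplifier adds noise \cite{caves}. The jammer is not confined to amplifiers, however, since he knows the codeword and may prepare anything in its place. We exhibit a state for which all such attempts fail. It is the determinant of an $N\times N$ matrix of creation operators, an optical form of the totally antisymmetric state of \cite{fgm,cabello}. Using the Capelli identity, we show that no input of any energy passes the receiver's test through the jammer's port more often than this state itself.

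We also return to the equipment of \cite{source}. TMSV states and homodyne detection already give logarithmic cost for $\kappa<\eta$. If the jammer's light is classical, as it is in \cite{source,companion,ns25}, they give a cost independent of $J$, even on the $50:50$ beam splitter.

Our codes choose their modes at random, as in uncoordinated frequency hopping \cite{ufh}, where false messages are rejected by digital signatures. Quantum noise has been used to detect spoofing in \cite{blakely,espinoza}, where the receiver knows a random choice of the transmitter that the spoofer does not know. We need neither signatures nor such a secret.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:procedure} describes the code and proves the extremal property of the determinant state. Section~\ref{sec:main} states the results and proves \eqref{eq:law} with its converse. The TMSV codes are analyzed in the Appendix.

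\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\Bin(N,t)$ for a binomial random variable, $b(k;N,t)=\binom Nk t^k(1-t)^{N-k}$ for its weights, $H_k=\sum_{i\le k}1/i$, and
\begin{align}
D(t\|\kappa)=t\ln\tfrac t\kappa+(1-t)\ln\tfrac{1-t}{1-\kappa}.
\end{align}
The Chernoff bound gives $\PP(\Bin(N,\kappa)\ge tN)\le e^{-ND(t\|\kappa)}$ for $t\ge\kappa$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The total photon number is $\hat N$, the \emph{energy} of a state is $e(\rho)=\tr\rho\hat N$, and $|0\rangle$ is the vacuum. A state is \emph{classical} if it is a mixture of coherent states.

\subsection{Arbitrarily Varying Channels}
Fix $\eta,\kappa>0$ with $\eta+\kappa\le1$, and put $G=\eta/\kappa$. In each of $n$ modes the receiver obtains
\begin{align}\label{eq:channel}
\hat c=\sqrt\eta\,\hat a+\sqrt\kappa\,\hat b+\sqrt{1-\eta-\kappa}\,\hat v,
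\end{align}
where $\hat a$ belongs to the sender, $\hat b$ to the jammer, and $\hat v$ is in the vacuum. The output for the input $\rho\otimes\sigma$ is denoted $\mathcal N(\rho,\sigma)$. A single beam splitter has $\kappa=1-\eta$.

A code with $M$ messages consists of a number $n$, of $n$-mode states $\rho_0,\dots,\rho_{M-1}$, and of a POVM $(\Lambda_m)$. It has \emph{energy} $S$ if $e(\rho_m)\le S$ for all $m$. No randomness is shared. The codewords may be mixed, which covers private coins as well as measurements on retained halves of entangled states as in \cite{source}. Let
\begin{align}
P_e(m,\sigma)=1-\tr\Lambda_m\mathcal N(\rho_m,\sigma).
\end{align}
The \emph{error} of the code is $\sup_\sigma\max_mP_e(m,\sigma)$, and its \emph{average error} is $\sup_\sigma\frac1M\sum_mP_e(m,\sigma)$. Both suprema run over all $n$-mode states with $e(\sigma)\le J$. Our upper bounds are on the error, so the jammer may even know the message. Our lower bounds are on the average error.

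A code has \emph{width} $w$ if each $\rho_m$ is a mixture of states, each of which is supported on the Fock space over some subspace of the mode space $\mathbb C^n$ of dimension at most $w$. Such a sender prepares an arbitrary state of $w$ modes and spreads it with an arbitrary passive interferometer. Both may depend on the message and on private coins.

Let $S^*(J,\varepsilon,w)$ be the infimum of the energies of two-message codes of width $w$ and error at most $\varepsilon$.

\subsection{Quantum Optics}
\subsubsection*{Gaussian Channels}
A state is determined by its normally ordered characteristic function
\begin{align}
\chi_\rho(\xi)=e^{\|\xi\|^2/2}\tr\rho\, e^{\sum_i(\xi_i\hat a_i^\dagger-\bar\xi_i\hat a_i)} .
\end{align}
Let $K$ be a complex $n\times p$ matrix, and let $Y\ge0$ satisfy $Y\ge KK^\dagger-\id$. Then there is a channel $\Phi_{K,Y}$ from $p$ to $n$ modes that acts as \cite{holevo}
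\begin{align}\label{eq:gauss}
\chi_\rho(\xi)\mapsto\chi_\rho(K^\dagger\xi)\,e^{-\xi^\dagger Y\xi}.
\end{align}
The positive matrix $\gamma(\rho)_{ij}=\tr\rho\,\hat a_j^\dagger\hat a_i$ has trace $e(\rho)$ and is mapped to $K\gamma(\rho)K^\dagger+Y$. For a contraction $K$ we abbreviate $\Phi_K=\Phi_{K,0}$. Then $\Phi_K\circ\Phi_{K'}=\Phi_{KK'}$, and \eqref{eq:channel} is $\Phi_K$ with the block row $K=(\sqrt\eta\,\id,\sqrt\kappa\,\id)$.

\subsubsection*{Loss}
The pure-loss channel is $\cL_t=\Phi_{\sqrt t\,\id}$. If $\tau$ has exactly $N$ photons, then
\begin{align}\label{eq:loss}
\cL_t(\tau)=\sum_{k=0}^Nb(k;N,t)\,\tau^{(k)},
\end{align}
where the $k$-particle marginal $\tau^{(k)}$ does not depend on $t$.

We identify a polynomial $f(z)$ with the vector $f(\hat a^\dagger)|0\rangle$, so that $\hat a^\dagger=z$ and $\hat a=\partial$. For $f$ homogeneous of degree $j$, the adjoint channel satisfies
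\begin{align}\label{eq:adjoint}
\cL_t^*(\proj f)=t^jf(\hat a^\dagger)\,(1-t)^{\hat N}f(\hat a^\dagger)^\dagger ,
\end{align}
because both sides have expectation $t^j|f(\bar\alpha)|^2e^{-t\|\alpha\|^2}$ in every coherent state $|\alpha\rangle$.

\subsubsection*{Symmetrization}
The standard attack \cite{cn91,companion} provides our benchmark.

\begin{proposition}\label{prop:linear}
A two-message code of energy $S$ has average error at least $1/4$ if $J\ge GS+n\max\{G-1,0\}$. If its codewords are classical, then $J\ge GS$ is sufficient, and the attack uses classical light.
\end{proposition}
\begin{proof}
Let $\sigma_m=\Phi_{\sqrt G\,\id,\,y\id}(\rho_m)$ with $y=\max\{G-1,0\}$. For classical $\rho_m$, multiply all coherent amplitudes by $\sqrt G$ instead, which realizes \eqref{eq:gauss} with $y=0$. In both cases $e(\sigma_m)\le J$. The states $\mathcal N(\rho_0,\sigma_1)$ and $\mathcal N(\rho_1,\sigma_0)$ have the same characteristic function $\chi_{\rho_0}(\sqrt\eta\xi)\chi_{\rho_1}(\sqrt\eta\xi)e^{-\kappa y\|\xi\|^2}$. Hence $P_e(0,\sigma_1)+P_e(1,\sigma_0)=1$, and the jammer sends $(\sigma_0+\sigma_1)/2$.
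\end{proof}

\section{Transmission Procedure}\label{sec:procedure}
A \emph{block} consists of $N^2$ modes, arranged as a matrix $z=(z_{il})$. For sets $I,I'\subset\{1,\dots,N\}$ of equal size $j$, let $\Delta_{II'}(z)$ be the minor with rows $I$ and columns $I'$. It is a signed sum of $j!$ square-free monomials, and different minors have no monomial in common. Therefore
\begin{align}
T_j=\frac1{j!}\sum_{|I|=|I'|=j}\proj{\Delta_{II'}}
\end{align}
is a projector within the $j$-photon space. The \emph{determinant state} is $|\Delta\rangle=\det(z)/\sqrt{N!}$. It has one photon in each row, and the column indices of these photons are totally antisymmetric. For a threshold $k$ we put $T=\sum_{j=k}^NT_j$.

The code assigns $B$ blocks to each of the $M$ messages. The sender picks one block of her message uniformly at random, sends $|\Delta\rangle$ in it, and sends the vacuum everywhere else. The receiver measures $\{T,\id-T\}$ on every block and \emph{accepts} the blocks with outcome $T$. If exactly one message has an accepted block, he outputs that message. Otherwise he guesses uniformly.

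The next lemma shows that the jammer cannot make up for his loss, whatever state he prepares.

\begin{lemma}\label{lem:det}
Let $\kappa N\le k\le N$ and $H_k\le\kappa k$. Then
\begin{align}
\tr T\cL_t(\proj\Delta)&=\PP(\Bin(N,t)\ge k)\quad\text{for all }t,\label{eq:complete}\\
\cL_\kappa^*(T)&\le\PP(\Bin(N,\kappa)\ge k)\,(\id-\proj0).\label{eq:sound}
\end{align}
\end{lemma}
\begin{proof}
The beam splitter that implements $\cL_t$ maps $\det(z)$ to $\det(\sqrt t z+\sqrt{1-t}\,z')$, where $z'$ describes the lost light. The part of degree $j$ in $z$ is a linear combination of products of a $j\times j$ minor of $z$ with the complementary minor of $z'$. So the $j$-photon part of the output lies in the range of $T_j$, and \eqref{eq:complete} follows from \eqref{eq:loss}.

Since $\cL_\kappa^*(T)$ annihilates the vacuum, \eqref{eq:sound} follows once we show $\|\cL_\kappa^*(T_j)\|\le b(j;N,\kappa)$ for $k\le j\le N$. By \eqref{eq:adjoint}, $\cL^*_\kappa(T_j)$ preserves the homogeneous polynomials of degree $d$ and acts on them as
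\begin{align}\label{eq:Cj}
\frac{\kappa^j(1-\kappa)^{d-j}}{j!}\,C_j,\quad
C_j=\!\!\sum_{|I|=|I'|=j}\!\!\Delta_{II'}(z)\Delta_{II'}(\partial).
\end{align}
Let $E_{ii'}=\sum_lz_{il}\partial_{i'l}$. The Capelli identity \cite{howeumeda}, in the form of \cite[Cor.~1.3]{css}, states that
\begin{align}\label{eq:capelli}
C_j=\sum_{i_1<\dots<i_j}\ \sum_{\pi}\sgn(\pi)\,X_{\pi(1)1}\cdots X_{\pi(j)j},
\end{align}
where $\pi$ runs over the permutations of $\{1,\dots,j\}$ and $X_{ab}=E_{i_ai_b}+(j-a)\delta_{ab}$.

The eigenvalues of $C_j$ are found in the classical way. The $E_{ii'}$ generate the action of $U(N)$ on the rows of $z$. This action is by passive unitaries, so it commutes with loss. By the Cauchy--Binet formula it also commutes with $T_j$. Each eigenspace of \eqref{eq:Cj} is thus a representation of $U(N)$ and contains a highest weight vector $f$. This means that $E_{ii'}f=0$ for $i<i'$ and $E_{ii}f=\lambda_if$, with integers $\lambda_1\ge\dots\ge\lambda_N\ge0$ of sum $d$. Apply \eqref{eq:capelli} to $f$. The rightmost factor annihilates $f$ unless $\pi(j)=j$, and in that case it acts as a scalar. Continuing to the left, only the identity permutation survives. The eigenvalue of $C_j/j!$ is therefore
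\begin{align}\label{eq:eigen}
\sum_{i_1<\dots<i_j}\ \prod_{a=1}^j\frac{\lambda_{i_a}+j-a}{j-a+1}.
\end{align}

Let $\ell\le N$ be the number of nonzero $\lambda_i$. The factor with $a=j$ vanishes unless $i_j\le\ell$, which leaves $\binom\ell j$ terms. In each of them, the numbers $\mu_a=\lambda_{i_a}-1$ are nonnegative, have sum at most $d-\ell$, and do not increase with $a$. The weights $1/(j-a+1)$ increase with $a$. By Chebyshev's sum inequality and $H_j/j\le H_k/k\le\kappa$,
\begin{align}
\prod_{a=1}^j\Big(1+\frac{\mu_a}{j-a+1}\Big)&\le\exp\Big(\frac{H_j}j\sum_a\mu_a\Big)\nonumber\\
&\le e^{\kappa(d-\ell)}\le(1-\kappa)^{\ell-d}.
\end{align}
The eigenvalue of $\cL_\kappa^*(T_j)$ is thus at most $\binom\ell j\kappa^j(1-\kappa)^{\ell-j}=b(j;\ell,\kappa)$, for every $d$. Finally, for $j<\ell\le N$,
\begin{align}
\frac{b(j;\ell,\kappa)}{b(j;\ell-1,\kappa)}=\frac{\ell(1-\kappa)}{\ell-j}\ge1,
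\end{align}
because $j\ge\kappa N\ge\kappa\ell$. Hence $b(j;\ell,\kappa)\le b(j;N,\kappa)$.
\end{proof}

\section{Main Result and Proof}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\kappa<\eta$ and $D=D(\eta\|\kappa)$.

(a) Let $\kappa N\le k\le N$ and $H_k\le\kappa k$. For all $M$ and $B$, the code of Section~\ref{sec:procedure} has $MBN^2$ modes, energy $N$, width $N^2$, and error at most
\begin{align}\label{eq:ach}
\PP(\Bin(N,\eta)<k)+J\,\PP(\Bin(N,\kappa)\ge k)+\frac JB .
\end{align}
In particular, as $J\to\infty$, vanishing error is achieved with $N=(1+o(1))\ln J/D$, uniformly in $M$.

(b) There is a constant $c=c(\eta,\kappa)$ with the following property. If $s\ge c$ and $J\ge w^3\exp(sD+cs^{2/3})$, then every two-message code of energy $S$ and width $w$ has average error at least
\begin{align}\label{eq:conv}
\tfrac12\left(1-S/s\right)-c\,s^{-1/6}.
\end{align}

(c) Let $0<\varepsilon<1/2$, and let $w=w(J)$ satisfy $w\ge(\ln J)^3$ and $\ln w=o(\ln J)$. Then
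\begin{align}
\lim_{J\to\infty}\frac{S^*(J,\varepsilon,w)}{\ln J}=\frac{1-2\varepsilon}{D(\eta\|\kappa)} .
\end{align}
\end{theorem}

In the second theorem, the receiver measures $\hat c+\hat c^\dagger$ in every mode, and independent Gaussian noise of variance $\nu\ge0$ is added to every outcome.

\begin{theorem}\label{thm:tmsv}
There are two-message codes that use only TMSV states, the vacuum and this receiver, and perform as follows.

(a) If $\kappa<\eta$, $J\ge1$ and $0<\varepsilon<1/2$, then error $\varepsilon$ is achieved with energy $O(\ln(J/\varepsilon))$. The constant depends only on $\eta,\kappa,\nu$.

(b) Let $\eta,\kappa$ be arbitrary, and restrict the jammer to classical states. For all $S,J,\delta>0$, a code of energy $S$ on sufficiently many modes has error at most
\begin{align}\label{eq:const}
\exp\Big(-\frac{4\eta^2S}{\pi^2(1+\nu)^2}\Big)+\delta .
\end{align}
Its decoder uses only the signs of the homodyne outcomes.
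\end{theorem}

\begin{remark}
By Proposition~\ref{prop:linear}, a sender with classical light needs $S>J/G$ to reach an error below $1/4$, even against a classical jammer. Quantum light lowers this to $O(\ln J)$ against quantum jammers with $\kappa<\eta$, and to $O(1)$ against classical jammers. Against quantum jammers with $\kappa\ge\eta$ the bound $S>J/G$ holds for all codes, so the hypothesis of Theorem~\ref{thm:main} is necessary.
\end{remark}

\begin{remark}
The saving in energy is paid for with bandwidth. At fixed $M$ and fixed error, our code needs $O(J\ln^2J)$ modes. By Proposition~\ref{prop:linear}, every code with error below $1/4$ needs more than $(J-GS)/(G-1)$ modes. The rate per mode tends to zero, which is consistent with the vanishing capacity under a mean energy constraint found in \cite{sn26}. As \eqref{eq:ach} does not depend on $M$, the same $N$ photons can deliver a random key of any prescribed length.
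\end{remark}

\begin{remark}
We do not know whether Theorem~\ref{thm:main}(c) holds without a bound on the width. The single-block test is optimal at every width. Indeed, for any $N$-photon state $\tau$ the jammer can send $\tau$ itself, and by \eqref{eq:loss} no test separates $\cL_\eta(\tau)$ from $\cL_\kappa(\tau)$ better than $\Bin(N,\eta)$ can be separated from $\Bin(N,\kappa)$. Lemma~\ref{lem:det} meets this limit with equality.
\end{remark}

For the converse, the jammer sends about $e^{sD}$ false codewords. Some of them lose as few photons as the true one, and the true one is hidden among these. The difficulty is that codewords may overlap and interfere. We prepare the proof with three statements. Constants in $O(\cdot)$ depend only on $\eta$ and $\kappa$, and $\kappa<\eta$.

\subsubsection*{Imitation by Chance}
For $s\ge2$ let
\begin{align}\label{eq:beta}
\beta^{-1}=(2s+1)\exp\big(sD+s^{2/3}\ln G\big).
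\end{align}

\begin{lemma}\label{lem:luck}
For every state $\tau$ of finite energy there are operators $\omega,\omega'\ge0$ and a state $\tilde\tau$, which commutes with $\hat N$ and has at most $2s$ photons, such that
\begin{gather}
\|\cL_\eta(\tau)-\omega-\omega'\|_1=O(s^{-1/6}),\label{eq:l1}\\
1\ge\tr\omega\ge1-e(\tau)/s-O(s^{-1/3}),\label{eq:l2}\\
\cL_\kappa(\tilde\tau)\ge\beta\omega .\label{eq:l3}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Psi$ be the joint state of the transmitted and the lost light under $\cL_\eta$. Their photon numbers $k$ and $j$ commute. Given $k+j=N$, the law of $k$ is $\Bin(N,\eta)$. Let $P$ project onto $j\le(1-\eta)s$, and let $R\le P$ impose in addition $k\le\eta j/(1-\eta)+s^{2/3}$. Tracing out the lost light, define
\begin{align}
\omega=\tr_{\rm lost}R\Psi R,\qquad\omega'=\tr_{\rm lost}(\id-P)\Psi(\id-P).
\end{align}
Since $P$ acts only on the lost light, $\cL_\eta(\tau)=\tr_{\rm lost}P\Psi P+\omega'$. Markov's inequality gives $\tr(\id-P)\Psi\le e(\tau)/s$.

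On the event $P-R$ we have $k-\eta N>(1-\eta)s^{2/3}$ and $j\le(1-\eta)s$. By Chebyshev's inequality, the first condition has probability $O(s^{-1/3})$ for each $N\le2s$, and the second has probability $O(1/s)$ for each $N>2s$. So $\tr(P-R)\Psi=O(s^{-1/3})$. This proves \eqref{eq:l2}. It also proves \eqref{eq:l1}, because $\|P\Psi P-R\Psi R\|_1\le2\sqrt{\tr(P-R)\Psi}$.

On the event $R$ we have $k+j\le s+s^{2/3}\le2s$. Let $\tau_N$ be the compression of $\tau$ to the $N$-photon space. The pinching inequality for the at most $2s+1$ values of $k$ yields
\begin{align}
\omega\le(2s+1)\sum_{(k,j)\in R}b(k;k+j,\eta)\,\tau_{k+j}^{(k)} .
\end{align}
For $(k,j)\in R$,
\begin{align}
\ln\frac{b(k;k+j,\eta)}{b(k;k+j,\kappa)}&=k\ln G+j\ln\frac{1-\eta}{1-\kappa}\nonumber\\
&\le\frac{jD}{1-\eta}+s^{2/3}\ln G,
\end{align}
and $j/(1-\eta)\le s$. Let $\tilde\tau$ be $\sum_{N\le2s}\tau_N$, with the missing weight put on the vacuum. Then \eqref{eq:l3} follows from \eqref{eq:loss} and \eqref{eq:beta}.
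\end{proof}

\subsubsection*{Continuity of Passive Channels}
The next bound involves neither the number of modes nor the total energy.

\begin{lemma}\label{lem:cont}
Let $K,K'$ be contractions of equal size with $\|K\|\le\sqrt\eta$. If $\|\gamma(\rho)\|\le g$ with $g\ge1$, then
\begin{align}
\|\Phi_{K'}(\rho)-\Phi_K(\rho)\|_1\le\frac{3\sqrt g}{1-\sqrt\eta}\,\|K'-K\|_2 .
\end{align}
\end{lemma}
\begin{proof}
Put $\delta=1-\sqrt\eta$ and $Z=K'-K$. The claim is trivial unless $\|Z\|_2\le\delta$. In that case the block column $C$ with entries $K/\sqrt{1-\delta}$ and $Z/\sqrt\delta$ is a contraction. The state $\zeta=\Phi_C(\rho)$ lives on two groups of modes; let $\zeta_1$ be its marginal on the first. The passive channel of $(\sqrt{1-\delta}\,\id,\sqrt\delta\,\id)$ maps $\zeta$ to $\Phi_{K'}(\rho)$, and it maps $\zeta_1\otimes\proj0$ to $\Phi_K(\rho)$.

The second group is nonempty with probability $q\le\tr Z\gamma(\rho)Z^\dagger/\delta\le g\|Z\|_2^2/\delta$. With $\Pi=\id\otimes\proj0$ we have $\|\zeta-\Pi\zeta\Pi\|_1\le2\sqrt q$ and $\|\Pi\zeta\Pi-\zeta_1\otimes\proj0\|_1=q$. The distance is thus at most $3\sqrt q$.
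\end{proof}

\subsubsection*{Merging Many Codewords}
For $n\times w$ contractions $W_1,W_2,\dots$ put $R_l=\id-W_lW_l^\dagger$. Define block rows by $F(W_1)=W_1$ and
\begin{align}\label{eq:merge}
F(W_1,\dots,W_l)=\big(R_l\,F(W_1,\dots,W_{l-1}),\ W_l\big).
\end{align}
Each step clears the modes that the new codeword needs and then inserts it. By induction, $FF^\dagger\le R_l^2+\id-R_l\le\id$. So $\Phi_F$ is a channel, however much the codewords overlap.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} Let $q_i$ be the probability that the jammer's state has a photon in block $i$. Then $\sum_iq_i\le J$. By \eqref{eq:sound}, a block $i$ that the sender does not use is accepted with probability at most $q_i\,\PP(\Bin(N,\kappa)\ge k)$. A union bound gives the second term of \eqref{eq:ach}.

If the sender uses block $i$, it is accepted with probability $\tr X\sigma_i$, where $\sigma_i$ is the jammer's marginal and $0\le X\le\id$. Both $T$ and $\proj\Delta$ are invariant under a global phase rotation, so $X$ commutes with $\hat N$. Hence $\tr X\sigma_i\ge(1-q_i)\langle0|X|0\rangle$, and $\langle0|X|0\rangle=\PP(\Bin(N,\eta)\ge k)$ by \eqref{eq:complete}. The mean of $q_i$ over the sender's choice is at most $J/B$. This proves \eqref{eq:ach}.

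Now fix $\delta>0$ and $t\in(\kappa,\eta)$, and take
\begin{align}\label{eq:params}
N=\Big\lceil\frac{(1+\delta)\ln J}{D(t\|\kappa)}\Big\rceil,\quad k=\lceil tN\rceil,\quad B=\lceil J/\delta\rceil .
\end{align}
The conditions on $k$ hold for large $J$, and \eqref{eq:ach} is at most $o(1)+J^{-\delta}+\delta$. Letting $\delta\to0$ and $t\to\eta$ slowly with $J$ completes (a).

\emph{Part (b).} We may assume $S\le s$ and $w\le n$. Write $\rho_m=\EE_m\Phi_V(\tau)$, where $\EE_m$ averages over pairs of an $n\times w$ isometry $V$ and a $w$-mode state $\tau$. Then $\EE_me(\tau)\le S$. Let $\bar\EE=(\EE_0+\EE_1)/2$, and set
\begin{align}
L=\lceil s/\beta\rceil,\qquad y=ws^4,\qquad h=(Lws^4)^{-1}.
\end{align}

\emph{Step 1: the attack.} The matrix $\bar\EE\,VV^\dagger$ has trace $w$. Let $Q$ be its spectral projector for the interval $[0,h]$. Then $Q^\perp=\id-Q$ has rank at most $w/h$, and $W=QV$ satisfies
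\begin{align}\label{eq:light}
\EE_mWW^\dagger\le2h\,\id\qquad(m=0,1).
\end{align}
The jammer draws $(V_l,\tau_l)$, $l=1,\dots,L$, independently according to $\bar\EE$. With $F=F(W_1,\dots,W_L)$ and the states $\tilde\tau_l$ of Lemma~\ref{lem:luck}, he sends
\begin{align}
\sigma=\EE\,\Phi_{F,\,(y/\kappa)Q^\perp}(\tilde\tau_1\otimes\dots\otimes\tilde\tau_L).
\end{align}
Thus he floods the frequently used modes with thermal noise, and puts false codewords in the others. For a suitable $c$,
\begin{align}
e(\sigma)\le2sL+\frac{yw}{\kappa h}=\Big(2s+\frac{w^3s^8}\kappa\Big)L\le J .
\end{align}

Let $(V_0,\tau_0)$ be the sender's pair, drawn according to $\EE_m$, and let $\varrho=\tau_0\otimes\tilde\tau_1\otimes\dots\otimes\tilde\tau_L$. Put $A=Q+\sqrt{1+y}\,Q^\perp$ and $\mathcal A=\Phi_{A,\,yQ^\perp}$. Since $QF=F$, a comparison of characteristic functions shows that
\begin{align}\label{eq:real}
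\mathcal N(\rho_m,\sigma)=\mathcal A\big(\EE\,\Phi_{K'}(\varrho)\big),\quad
K'=\big(\sqrt\eta A^{-1}V_0,\sqrt\kappa F\big).
\end{align}
Here $K'$ is a contraction because $\eta+\kappa\le1$.

\emph{Step 2: moving the true codeword into the list.} Let $t$ be uniform on $\{0,\dots,L\}$ and independent of all other variables. Form the matrix
\begin{align}
F(W_1,\dots,W_t,W_0,W_{t+1},\dots,W_L).
\end{align}
Multiply the block column of $W_0$ by $\sqrt\eta$, move it to the front, and multiply all others by $\sqrt\kappa$. The result $K$ has $\|K\|\le\sqrt\eta$.

Put $U=R_L\cdots R_{t+1}$ and $F_t=F(W_1,\dots,W_t)$. By \eqref{eq:merge}, block $0$ of $K'-K$ is
\begin{align}
\sqrt\eta\,\big((1+y)^{-1/2}Q^\perp V_0+(\id-U)W_0\big),
\end{align}
and the two summands have orthogonal ranges. Blocks $1,\dots,t$ together equal $\sqrt\kappa\,UW_0W_0^\dagger F_t$. The other blocks vanish. Therefore
\begin{align}
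\|K'-K\|_2^2\le\frac wy+\|(\id-U)W_0\|_2^2+\|W_0^\dagger F_t\|_2^2 .
\end{align}
The matrices $\id-U$ and $F_t$ are independent of $W_0$. They have rank at most $Lw$, and norms at most $2$ and $1$. So \eqref{eq:light} gives
\begin{align}
\EE\|K'-K\|_2^2\le w/y+10hLw=11s^{-4}.
\end{align}

The $\tilde\tau_l$ have vanishing first moments, so $\gamma(\varrho)$ is block diagonal and $\|\gamma(\varrho)\|\le\max\{e(\tau_0),2s\}$. This exceeds $s^2$ with probability at most $1/s$. Lemma~\ref{lem:cont} with $g=s^2$ now shows that $\Omega_m=\EE\,\Phi_K(\varrho)$ satisfies
\begin{align}\label{eq:ideal}
\|\EE\,\Phi_{K'}(\varrho)-\Omega_m\|_1=O(1/s).
\end{align}

\emph{Step 3: hiding it there.} This step resembles the analysis of privacy by shuffling in \cite{clones}. Call a pair $x=(W,\phi)$ of an $n\times w$ contraction and a $w$-mode state an \emph{item}. For a list of items $x_i=(W^i,\phi^i)$ define the state
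\begin{align}
\Theta(x_0,\dots,x_L)=\Phi_{F(W^0,\dots,W^L)}(\phi^0\otimes\dots\otimes\phi^L).
\end{align}
Then $\Omega_m$ is the mean of $\Theta$ over a list that has $(W_0,\cL_\eta(\tau_0))$ at a uniformly random position, and the independent items $(W_l,\cL_\kappa(\tilde\tau_l))$ elsewhere.

Define a subprobability measure $\mu_m$ on items as follows. Draw $(V,\tau)$ according to $\EE_m$, take $\omega$ from Lemma~\ref{lem:luck}, and output $(W,\omega/\tr\omega)$ with probability $\tr\omega$. By \eqref{eq:l2}, its total mass satisfies
\begin{align}\label{eq:pm}
p_m\ge1-S/s-O(s^{-1/3}).
\end{align}
Define a probability measure $\pi$ similarly. Draw $(V,\tau)$ according to $\bar\EE$, and output $(W,\omega/\tr\omega)$ with probability $\beta\tr\omega$. Otherwise output $W$ with the normalization of $\cL_\kappa(\tilde\tau)-\beta\omega$, which is a state by \eqref{eq:l3}. Then $\pi\ge\beta\mu_m/2$, so the density $f_m=d\mu_m/d\pi$ is at most $2/\beta$.

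The map $\Theta$ is linear in each $\phi^i$. Hence the jammer's items may be replaced by independent samples of $\pi$ without changing $\Omega_m$. In the sender's item we replace $\cL_\eta(\tau_0)$ by $\omega+\omega'$ using \eqref{eq:l1}, and drop the positive contribution of $\omega'$. For every $0\le X\le\id$ this gives
\begin{align}
\tr X\Omega_m\ge\int\bar f_m\,\tr X\Theta\;d\pi^{\otimes(L+1)}-O(s^{-1/6}),
\end{align}
where $\bar f_m=\frac1{L+1}\sum_{i=0}^Lf_m(x_i)$. Under the product measure, $\bar f_m$ has mean $p_m$ and variance at most $2/(\beta L)\le2/s$. Consequently
\begin{align}\label{eq:common}
\tr X\Omega_m\ge p_m\tr X\Omega-O(s^{-1/6}),
\end{align}
where the state $\Omega=\int\Theta\,d\pi^{\otimes(L+1)}$ does not depend on $m$.

Apply \eqref{eq:common} with $X=\mathcal A^*(\Lambda_{1-m})$. These two operators sum to $\id$. With \eqref{eq:real} and \eqref{eq:ideal} we obtain
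\begin{align}
P_e(0,\sigma)+P_e(1,\sigma)\ge\min_mp_m-O(s^{-1/6}),
\end{align}
and \eqref{eq:conv} follows from \eqref{eq:pm}.

\emph{Part (c).} Use the parameters \eqref{eq:params} with $\delta<\varepsilon/2$, but let the sender stay silent with probability $2\varepsilon-4\delta$. In that case no block is accepted, except with probability $J^{-\delta}$, and the receiver tosses a coin. The error is at most $\varepsilon-\delta+o(1)$, the energy is $(1-2\varepsilon+4\delta)N$, and $N^2\le w$ for large $J$. Letting $\delta\to0$ and $t\to\eta$ gives the upper bound.

For the lower bound, fix $\delta\in(0,1)$ and take $s=(1-\delta)\ln J/D$. Since $\ln w=o(\ln J)$, part (b) applies for large $J$ and gives $S\ge(1-2\varepsilon-o(1))s$. Now let $\delta\to0$.
\end{proof}

\appendix
We prove Theorem~\ref{thm:tmsv}. In our units a homodyne outcome of the vacuum has variance $1$. A TMSV state with squeezing parameter $r$ has energy $2\sinh^2r$. Its two outcomes are centered Gaussian, with variance $\cosh2r$ and covariance $\pm\sinh2r$, where the sender chooses the sign. Both halves are sent through the channel. By \eqref{eq:channel}, the receiver's record is distributed as
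\begin{align}\label{eq:record}
\sqrt\eta\,u+\sqrt\kappa\,v+g .
\end{align}
Here $u$ and $v$ are homodyne records of the sender's and the jammer's state, $g$ is white Gaussian noise of variance $1-\eta-\kappa+\nu$, and the three are independent. We write $(X_i,Y_i)$ for the outcomes on the $i$th pair of modes.

\emph{Part (a).} Fix $r$ with $\eta(1-e^{-2r})>\kappa$, so that
\begin{align}
v_1=1+\nu-\eta(1-e^{-2r})<v_0=1+\nu-\kappa .
\end{align}
Use the procedure of Section~\ref{sec:procedure} with blocks of $d$ pairs. The chosen block carries $d$ TMSV states of positive sign. A block is accepted if the variables $Z_i=(X_i-Y_i)/\sqrt2$ satisfy $\sum_iZ_i^2\le d(v_0+v_1)/2$.

In a used block without jamming, $Z$ is white Gaussian noise of variance $v_1$. In an unused block, by \eqref{eq:record}, it is white Gaussian noise of variance $v_0$ plus an independent shift, whatever the jammer sends. A shift cannot increase the Gaussian measure of a centered ball \cite{anderson}. By the Chernoff bound, both kinds of block are therefore misjudged with probability at most $e^{-c'd}$, for some $c'=c'(\eta,\kappa,\nu)>0$.

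The jammer's marginal on block $i$ satisfies $\frac12\|\sigma_i-\proj0\|_1\le\sqrt{q_i}$, with $q_i$ as before. So the error is at most $2Be^{-c'd}+\sqrt{J/B}$. Take $B=\lceil4J/\varepsilon^2\rceil$ and $d=\lceil\ln(4B/\varepsilon)/c'\rceil$. The energy is $2d\sinh^2r=O(\ln(J/\varepsilon))$.

\emph{Part (b).} As in quantum illumination \cite{tan}, we use that the correlation of a weak TMSV state is of the order of the square root of its energy. The sender transmits $d$ TMSV states with $2d\sinh^2r=S$, and their common sign is the message. The receiver outputs the sign of
\begin{align}
\Gamma=\sum_{i=1}^d\sgn X_i\,\sgn Y_i .
\end{align}

Condition on the jammer's coherent state $|\alpha\rangle$. By Markov's inequality, $\|\alpha\|^2\le d^{1/4}$ except with probability $Jd^{-1/4}$. The pairs $(X_i,Y_i)$ are now independent and Gaussian. Their means $m_i\in\mathbb R^2$ satisfy $\sum_i\|m_i\|^2\le4\kappa\|\alpha\|^2$. Their covariance matrix $\Sigma$ has diagonal entries $1+\nu+2\eta\sinh^2r$ and off-diagonal entries $\pm\eta\sinh2r$. For large $d$ we have $\Sigma\ge\id/2$.

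Let $\varphi(m)$ be the expectation of $\sgn X\sgn Y$ for a pair with mean $m$. By the arcsine law \cite{vleck}, as $d\to\infty$,
\begin{align}
\varphi(0)=\frac2\pi\arcsin\frac{\Sigma_{12}}{\Sigma_{11}}
=\pm\frac{2\eta+o(1)}{\pi(1+\nu)}\sqrt{\frac{2S}d}.
\end{align}
The function $t\mapsto\varphi(tm)$ is even. Differentiating the Gaussian density twice bounds its second derivative in absolute value by $2m^{T}\Sigma^{-1}m$. Hence $|\varphi(m)-\varphi(0)|\le2\|m\|^2$.

It follows that the jammer moves the mean of $\Gamma$ by at most $8\kappa d^{1/4}$, whereas $d|\varphi(0)|$ is of order $\sqrt d$. Hoeffding's inequality bounds the probability that $\Gamma$ is zero or has the wrong sign by $\exp(-(1-o(1))\,d\varphi(0)^2/2)$. Taking $d$ large gives \eqref{eq:const}.\hfill$\square$

\end{document}
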